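# Tensor Completion over the Gauge Ball in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over the convex hull of rank-1 sign tensors, the *gauge ball*, completes a tensor from a number of random entries that is linear in the sum $\rho$ of its dimensions. Computing this estimator involves NP-hard integer programs, while spectral and semidefinite methods need a number of entries exponential in the order. We show that neither exponential cost is needed to predict entries down to the noise bound. For every tensor in the gauge ball, of any order and any rank, our algorithm reaches any fixed accuracy with $\exp(\mathrm{polylog}\,\rho)$ samples and time. It allows any product sampling distribution and arbitrary bounded noise. For sums of a fixed number of bounded rank-1 terms, a second algorithm does the same under every sampling distribution. Dropping both the product assumption and the rank assumption makes the problem as hard as learning parity with noise.

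## 1 Introduction

An order-$p$ tensor $\psi$ assigns a real number $\psi_x$ to each point $x$ of a grid $\mathcal R=[r_1]\times\cdots\times[r_p]$. It has $\prod_i r_i$ entries, whereas a rank-1 tensor is described by only $\rho=\sum_i r_i$ numbers. In *tensor completion* one sees noisy values at random points of the grid and must predict the values at new points. One would like the sample size and the running time both to be governed by $\rho$.

Chen, Kudva, Dai, Aswani and Chen [7] achieve this for the sample size. They fit the data over a multiple of the polytope $\mathcal C_1$ whose vertices are the rank-1 tensors with entries $\pm1$. Suppose the tensor has fixed rank and bounded rank-1 terms, and the noise is at most $e$ in absolute value. Their Corollary 2 then bounds the mean squared prediction error from $n$ samples by $e^2+O(\sqrt{\rho/n})$. However, their separation oracle is an NP-hard integer program in $\rho$ binary variables. We ask whether prediction error $e^2+\varepsilon$ requires an exponential amount of either time or data.

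### 1.1 Related Work

The norm with unit ball $\mathcal C_1$ was introduced as the atomic M-norm by Ghadermarzy, Plan and Yılmaz [9]. The integer programming approach began with nonnegative tensors [6].

For side length $r$, spectral and sum-of-squares methods use about $r^{p/2}$ random entries [4,17]. There is evidence that this is unavoidable for general noise [3,4]. A sign tensor is a parity function, and the standard algorithm for parity with noise takes time $2^{O(\rho/\log\rho)}$ [5].

Two exceptions are well known. A noiseless rank-1 tensor can be completed by Gaussian elimination [10,20]; Luo, Ma, Stephan and Zhu [16] note that those methods do not extend beyond that case. The difficulty also disappears when the algorithm may design the sample [12,16]. For example, when every $r_i=2$ the gauge norm is the $\ell_1$ norm of the Fourier coefficients, and Kushilevitz and Mansour [15] learn such functions from queries. We know of no earlier quasi-polynomial algorithm that uses only random examples, even for this special case without noise.

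### 1.2 Contribution

Our main result, Theorem 1, treats every $\psi\in\mathcal C_1$ under every product distribution. It achieves prediction error $e^2+\varepsilon$ with
$$\exp\big((\varepsilon^{-1}\log\rho)^{O(1/\varepsilon)}\big)$$
samples and time. There is no assumption on rank, incoherence or conditioning. The noise may be biased and may depend on the entry. If it is absent, or uniform on $[-e,e]$, then $\psi$ itself is recovered to mean squared error $\varepsilon$. For the $10\times\cdots\times10$ tensors studied in [7], the cost at fixed accuracy is $2^{\mathrm{polylog}\,p}$, compared with $10^{p/2}$ for spectral methods.

Theorem 2 allows an arbitrary sampling distribution when $\psi$ is a sum of $k$ bounded rank-1 terms, which covers the setting of [7, Corollary 2]. Proposition 6 shows that a common generalization of the two theorems would solve parity with noise.

Our sample size is quasi-polynomial rather than linear in $\rho$, and the output need not lie in $\mathcal C_1$. The gain over $r^{p/2}$ begins once $p$ exceeds a power of $\log\rho$. The algorithms are not meant to be practical.

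Section 2 fixes notation, Section 3 studies the gauge ball, and Section 4 gives the algorithms. Section 5 contains the hardness results.

### 1.3 Going from Few Vertices to the Whole Polytope

A function of $d$ sign tensors can be learned under bounded noise by linear algebra over $\mathbb F_2$ in dimension about $\rho^d$. This is the linearization idea of Arora and Ge [1]. A single outlier can ruin it, so outliers must have probability below $\rho^{-d}$. Sampling $d$ vertices approximates a point of $\mathcal C_1$, but only outside a set of probability $\exp(-O(\varepsilon^2d))$. No choice of $d$ reconciles these two bounds.

We therefore divide the vertices that represent $\psi$ into two parts. One part is well described by a small subgroup of sign tensors. The other is not described even by much larger subgroups, and it cancels with overwhelming probability. On the uniform Boolean cube, such a division follows from a pigeonhole argument in the style of Green and Sanders [11] and the sampling method of Croot, Łaba and Sisask [8].

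Large modes create a further obstacle. Vertices may differ only on rare slices, so that the cancellation does not happen at a typical entry. An example is a sign tensor that is negated whenever $x$ meets a hidden set of rare slices. We show that cancellation can be forced by conditioning on polylogarithmically many suitable slices. The algorithm does not know which slices these are. It finds a useful share of them by observing which conditionings make linearization succeed, and then it branches on them. A multiplicative weights argument [2] bounds the depth of the branching.

## 2 Preliminaries

A *sign tensor* has entries $\theta_x=\prod_i\theta_i(x_i)$ with $\theta_i(a)\in\{-1,1\}$. Under entrywise multiplication the sign tensors form a group $\mathcal S$, which is a vector space over $\mathbb F_2$. Put $\mathcal C_1=\operatorname{conv}\mathcal S$. For $\psi\in\mathcal C_1$, fix a probability distribution $\nu$ on $\mathcal S$ with $\psi=\sum_\theta\nu(\theta)\theta$, and write
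$$\psi^A=\sum_{\theta\in A}\nu(\theta)\,\theta\qquad(A\subseteq\mathcal S).$$
The distribution $\nu$ appears only in the analysis.

We observe independent copies of a pair $(x,y)$ with $|y-\psi_x|\le e$ almost surely, where $e\in[0,1]$ is known. A tensor in $\lambda\mathcal C_1$ with any noise bound reduces to this case on dividing by $\max(\lambda,e)$. A *predictor* is a function $h:\mathcal R\to[-2,2]$. Its *loss* is
$$L(h)=\mathbb E\,\big(|y-h(x)|-e\big)_+ .$$
The integrand is convex in $h(x)$ and is at most $4$.

A *slice* $v=(i,a)$ is the set $\{x:x_i=a\}$. A *box* is a nonempty set $B=I_1\times\cdots\times I_p$, and its slices are the $(i,a)$ with $a\in I_i$. We write $\Pr_B$ and $L_B$ for probability and loss conditional on $x\in B$. A product distribution remains a product distribution under this conditioning. For a set $H$ of slices, put $|H|_B=\sum_{v\in H}\Pr_B(x\in v)$.

An *edge* of $B$ is a pair $c=\{(i,a),(i,a')\}$ of distinct slices of $B$ in the same mode. There are at most $\rho^2$ edges. Let $\theta[c]\in\mathbb F_2$ be $1$ if $\theta_i(a)\ne\theta_i(a')$ and $0$ otherwise. This does not depend on the factorization of $\theta$, and $(\theta\sigma)[c]=\theta[c]+\sigma[c]$.

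Throughout, $\rho\ge2$ and $1/\varepsilon$ is an integer that is at least $4$. We set
$$\Lambda=\lceil100\,\varepsilon^{-2}\ln(\rho/\varepsilon)\rceil,\qquad D=\Lambda^{20/\varepsilon},\qquad \eta=\frac1{\Lambda^4D},\qquad \ell=\Lambda^7D^2,$$
$$\beta=\frac1{4\ell^2},\qquad K=\Big(\frac{4\ell}{\varepsilon}\Big)^2,\qquad J=\frac{\Lambda^2}{\beta}.$$
All of these numbers and their reciprocals are at most $\Lambda^{O(1/\varepsilon)}$.

For $d\ge1$, we call $\psi$ *$(d,\alpha)$-simple* under a distribution if there are sign tensors $\sigma^1,\dots,\sigma^d$ and a function $g(x)=G(\sigma^1_x,\dots,\sigma^d_x)$ such that
$$\Pr\big(|\psi_x-g(x)|>\alpha\big)\le\exp(-\Lambda d).$$

## 3 Structure of the Gauge Ball

### 3.1 Describing Vertices by a Subgroup

A *model* consists of a domain $A\subseteq\mathcal S$, a subgroup $V\subseteq\mathcal S$ and a map $\tau:A\to V$. Its *mass* is $\nu(A)$ and its *dimension* is $\dim V$. Its *error* on an edge $c$ is
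$$\operatorname{err}(c)=\nu\{\theta\in A:\theta[c]\ne\tau(\theta)[c]\}.$$
To *merge* several models, take the union of their domains and the subgroup they generate, and map each $\theta$ by the first model that covers it. Dimensions and errors at most add.

Our first proposition shows that a small error on each edge suffices, however many modes there are.

**Proposition 1.** *Suppose a model with domain $A$ has dimension at most $d$ and error at most $\gamma>0$ on every edge of $B$. For any product distribution on $B$, there is a function $g$ of $d$ sign tensors with*
$$\Pr\big(|\psi^A_x-g(x)|>\varepsilon\big)\le2^{d+1}\exp\big(-\varepsilon^2/(16\gamma)\big).$$

*Proof.* Put $\tilde\theta=\theta\,\tau(\theta)$. For each character $\chi$ of $V$, define
$$F_\chi(x)=\sum_{\theta\in A}\nu(\theta)\,\chi(\tau(\theta))\,\tilde\theta_x .$$
Evaluation at $x$ is a character $\chi_x$ of $V$, and $\psi^A_x=F_{\chi_x}(x)$. Let $g(x)$ be the constant $\mathbb EF_\chi$ for $\chi=\chi_x$. It depends only on the values at $x$ of a basis of $V$. There are at most $2^d$ characters, so it suffices to prove concentration for each fixed $F_\chi$.

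Let $m_i(\theta)=\mathbb E\,\tilde\theta_i(x_i)$. Revealing the coordinates in order gives the martingale differences
$$\Delta_i=\sum_{\theta\in A}\nu(\theta)\chi(\tau(\theta))\Big(\prod_{l<i}\tilde\theta_l(x_l)\Big)\big(\tilde\theta_i(x_i)-m_i(\theta)\big)\prod_{l>i}m_l(\theta).$$
With $x_i'$ an independent copy of $x_i$, the error bound gives
$$|\Delta_i|\le\mathbb E_{x_i'}\sum_{\theta\in A}\nu(\theta)\,|\tilde\theta_i(x_i)-\tilde\theta_i(x_i')|\le2\gamma .$$
A random sign $s$ with mean $m$ satisfies $\mathbb E|s-m|=1-m^2\le2(1-|m|)$. Hence
$$\mathbb E\big[|\Delta_i|\,\big|\,x_1,\dots,x_{i-1}\big]\le b_i:=2\sum_{\theta\in A}\nu(\theta)\,(1-|m_i(\theta)|)\prod_{l>i}|m_l(\theta)| .$$
The sum over $i$ telescopes, so $\sum_ib_i\le2$. The conditional variance of $\Delta_i$ is at most $2\gamma b_i$.

Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E\exp(u\sum_i\Delta_i)\le\exp(4\gamma u^2)$ whenever $2\gamma|u|\le1$. Taking $u=\pm\varepsilon/(8\gamma)$ bounds each tail by $\exp(-\varepsilon^2/(16\gamma))$. ∎

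Next we turn a list of models that is accurate on average into one accurate model. It matters that the growth in dimension depends neither on the length of the list nor on the error.

**Proposition 2.** *Consider a nonempty list of models, each with domain in $R\subseteq\mathcal S$, mass at least $\varepsilon$ and dimension at most $m$. Suppose their average error on each edge of $B$ is at most $\gamma$. Then some model with domain in $R$ has mass at least $\varepsilon/4$, dimension at most $\Lambda^2m$, and error at most $4\Lambda\gamma$ on every edge of $B$.*

*Proof.* Let $A^*$ be the set of vertices covered by at least an $\varepsilon/2$ fraction of the list. Then $\nu(A^*)\ge\varepsilon/2$. Merge $\Lambda$ independent random members of the list. The result has dimension at most $\Lambda m$. It misses a given $\theta\in A^*$ with probability at most $\exp(-\Lambda\varepsilon/2)$. Its error on a given edge exceeds $2\Lambda\gamma$ with probability at most $1/2$.

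Form $\Lambda$ independent merged models $(A_s,V_s,\tau_s)$. With probability at least $1-\rho^22^{-\Lambda}\ge3/4$, every edge has error at most $2\Lambda\gamma$ in one of them. The expected mass of $A^*\setminus\bigcap_sA_s$ is at most $\Lambda\exp(-\Lambda\varepsilon/2)\le\varepsilon/16$. So $A=\bigcap_sA_s$ has mass at least $\varepsilon/4$ with probability at least $3/4$. Fix an outcome with both properties.

Choose $o_i\in I_i$ in each mode. For $a\in I_i\setminus\{o_i\}$, let $c_{ia}$ be the edge joining $(i,o_i)$ and $(i,a)$. Let $s(i,a)$ index a merged model with error at most $2\Lambda\gamma$ on this edge. Given $(\sigma^1,\dots,\sigma^\Lambda)\in\prod_sV_s$, let $\Theta(\sigma^1,\dots,\sigma^\Lambda)$ be the sign tensor whose $i$-th factor equals $(-1)^{\sigma^{s(i,a)}[c_{ia}]}$ at each such $a$, and equals $1$ elsewhere.

The map $\Theta$ is a homomorphism, so its image $V$ has dimension at most $\Lambda^2m$. On $A$, put $\tau(\theta)=\Theta(\tau_1(\theta),\dots,\tau_\Lambda(\theta))$. This model has error at most $2\Lambda\gamma$ on each $c_{ia}$. Any other edge $c$, joining $(i,a)$ and $(i,a')$, satisfies $\sigma[c]=\sigma[c_{ia}]+\sigma[c_{ia'}]$ for all $\sigma\in\mathcal S$. The error on it is therefore at most $4\Lambda\gamma$. ∎

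### 3.2 Cancellation among the Remaining Vertices

Vertices that admit no accurate model cancel after conditioning on random slices.

**Proposition 3.** *Let $B$ carry a product distribution of full support. Let $R\subseteq\mathcal S$, let $1\le d\le D$ be an integer, and let $w$ be a probability distribution on the edges of $B$. Assume that*

1. *the edges of any one mode have total weight at most $\beta$;*
2. *no model with domain in $R$, mass at least $\varepsilon$ and dimension at most $\Lambda^2d$ has $\sum_cw(c)\operatorname{err}(c)\le\eta$.*

*Draw $c_1,\dots,c_\ell$ independently from $w$, and let $v_j$ be a uniformly random endpoint of $c_j$. With probability at least $1/2$, the $v_j$ lie in distinct modes and the box $B'=B\cap v_1\cap\dots\cap v_\ell$ satisfies*
$$\Pr\nolimits_{B'}\big(|\psi^R_x|>9\varepsilon\big)\le\tfrac12\exp(-\Lambda d).$$

*Proof.* Put $m=\Lambda^2d$ and $q=2\Lambda d$. Draw $\theta^1,\dots,\theta^m$ independently from $\nu$, and let $V$ be their span. Say that $\theta$ is *matched* if some $\sigma\in V$ has $\sigma[c_j]=\theta[c_j]$ for all $j$. Define
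$$\kappa=\mathbb E_{\theta^1,\dots,\theta^m}\ \nu\{\theta\in R:\theta\text{ is matched}\},$$
which depends on the edges drawn.

For a fixed $V$, call $\theta$ *near* if it disagrees with some member of $V$ on edges of total weight at most $\eta$. The near vertices in $R$ have mass less than $\varepsilon$, since otherwise they would form a model excluded by assumption 2. Any other vertex is matched with probability at most $2^m\exp(-\eta\ell)\le\varepsilon/8$. By Markov's inequality, $\kappa\le2\varepsilon$ with probability at least $7/8$. By assumption 1, the modes are distinct with probability at least $1-\binom\ell2\beta\ge7/8$.

Fix edges with both properties, and fix the coordinates of $x$ in all other modes. The choices of endpoints form a cube $\{0,1\}^\ell$. On it, each $\theta$ is, up to sign, the character with frequency $(\theta[c_j])_j$. Norms below refer to the uniform distribution on this cube.

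The random function $f=\frac1m\sum_s\mathbf 1[\theta^s\in R]\,\theta^s$ has mean $\psi^R$. Symmetrization and Khintchine's inequality, applied at each point, give
$$\mathbb E\|\psi^R-f\|_q\le2\sqrt{q/m}\le\varepsilon/2 .$$
Let $\Pi$ be the Fourier projection onto the frequencies of the members of $V$. These frequencies form a subgroup, so $\Pi$ is a conditional expectation and contracts $L_q$. Moreover $\Pi f=f$, and $\|\Pi\psi^R\|_\infty$ is at most the matched mass in $R$. Therefore
$$\|\psi^R\|_q\le\mathbb E\big[\|\Pi\psi^R\|_\infty+2\|\psi^R-f\|_q\big]\le\kappa+\varepsilon\le3\varepsilon .$$
It follows that $|\psi^R|>9\varepsilon$ on at most a $3^{-q}$ fraction of the cube.

Now average over the other coordinates and apply Markov's inequality. For at least $3/4$ of the choices of endpoints,
$$\Pr\nolimits_{B'}\big(|\psi^R_x|>9\varepsilon\big)\le4\cdot3^{-q}\le\tfrac12\exp(-\Lambda d).$$
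The three failure probabilities sum to at most $1/2$. ∎

## 4 Algorithm for Tensor Completion

### 4.1 Linearization

The basic routine combines linearization [1] with the closure algorithm [13]. It works under any sampling distribution.

**Proposition 4.** *For any integer $d_{\max}\ge1$ and $\delta\in(0,1/2)$, there is a routine* Linearize *that uses $\exp(O(\Lambda d_{\max}))\,\mathrm{polylog}(1/\delta)$ samples and time and has the following property. If $\psi$ is $(d,\alpha)$-simple for some $d\le d_{\max}$, then with probability at least $1-\delta$ it returns a predictor of loss at most $\alpha+6\varepsilon$.*

*Proof.* Suppose first that $d$ is known. Let $\phi(x)\in\mathbb F_2^N$ list the products of at most $d$ slice indicators, so $N\le\rho^{2d}$. A sign tensor has the form $(-1)^{l(x)}$ with $l$ linear in the slice indicators. Hence every Boolean function of $d$ sign tensors is a linear function of $\phi(x)$.

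Draw $n=20N/\varepsilon^2$ samples. Round each $y$ to the nearest multiple $\bar y$ of $\varepsilon$, which leaves at most $5/\varepsilon$ possible values. For each value $t$, let $U_t$ be the span of $\phi(x)$ over the samples with $\bar y=t$. Define $h(x)$ as the midpoint of the smallest and largest $t$ with $\phi(x)\in U_t$, and as $0$ if there is no such $t$.

Let $g$ be the function in the definition of simplicity. Since $n\exp(-\Lambda d)\le1/4$, with probability at least $3/4$ every sample has
$$|\bar y-g(x)|\le e':=e+\alpha+\varepsilon/2 .$$
In that case the linear function of $\phi(x)$ that represents $\mathbf 1[|t-g(x)|>e']$ vanishes on $U_t$. So at every point $x$, all $t$ with $\phi(x)\in U_t$ lie in an interval of length $2e'$. Call a new pair $(x,y)$ *covered* if $\phi(x)\in U_{\bar y}$. A covered pair has $|\bar y-h(x)|\le e'$, and hence $|y-h(x)|\le e+\alpha+\varepsilon$.

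Among any $n+1$ samples, at most $N$ of each rounded value have a feature vector outside the span of the others of that value. By exchangeability, the expected uncovered probability is at most $5N/(\varepsilon n)=\varepsilon/4$. It is thus at most $\varepsilon$ with probability at least $3/4$. Altogether $L(h)\le\alpha+5\varepsilon$ with probability at least $1/2$.

Repeat this $O(\log(1/\delta))$ times for every $d\le d_{\max}$. Estimate each loss within $\varepsilon/2$ on fresh samples, and return the predictor with the smallest estimate. ∎

### 4.2 Finding Slices to Branch On

For now, assume that the sampling distribution is a known product distribution. We run Linearize with $d_{\max}=D$. Every call and every loss estimate uses fresh samples, conditioned on the relevant box by rejection. Call a run *accurate* if all calls to Linearize meet the guarantee of Proposition 4 and all estimates meet their stated tolerances.

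**Algorithm 1: Probe$(B,j)$.** If $j=0$, return the output of Linearize on $B$. Otherwise:

1. For each slice $v$ of $B$, compute $h_v=\mathrm{Probe}(B\cap v,j-1)$ and estimate $L_{B\cap v}(h_v)$ within $\varepsilon/\ell$.
2. Sort the slices by increasing estimate. Let $H$ be the shortest initial segment with $|H|_B\ge K$, or the set of all slices if there is none. *Report* $H$.
3. Return the predictor that averages $h_v(x)$ over the $v\in H$ containing $x$, and is $0$ if there are none.

**Proposition 5.** *Every set reported during* Probe$(B,\ell)$, *including its recursive calls, has $|H|_B\le K+1$.*

*Let $\bar w$ be a distribution on the slices of $B$. Suppose that, with probability at least $1/2$, $\ell$ independent draws from $\bar w$ lie in distinct modes and cut out a sub-box of $B$ on which $\psi$ is $(d,10\varepsilon)$-simple for some $d\le D$. Then in an accurate run, either the output has loss at most $19\varepsilon$ on $B$, or some reported set has $\bar w(H)\ge1/(2\ell)$.*

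*Proof.* A set reported at a sub-box $B'$ consists of slices of $B'$. Each of these is at least as likely in $B'$ as in $B$. Thus $|H|_B\le|H|_{B'}\le K+1$.

Say that a call Probe$(B',j)$ *succeeds* if its output has loss at most $\alpha_j=16\varepsilon+3j\varepsilon/\ell$ on $B'$. We claim that a call succeeds whenever one of its successful children corresponds to a slice outside its set $H$.

In that situation $|H|_{B'}\ge K$, and every $v\in H$ has $L_{B'\cap v}(h_v)\le\alpha_{j-1}+2\varepsilon/\ell$. Let $Z(x)$ count the slices of $H$ that contain $x$. It is a sum of independent indicators, one per mode, with mean $\bar Z=|H|_{B'}$. So $\mathbb E|1-Z/\bar Z|\le K^{-1/2}$. Weighting the integrand of the loss by $Z/\bar Z$ therefore changes the loss by at most $4K^{-1/2}=\varepsilon/\ell$. By convexity, the output $h$ satisfies
$$L_{B'}(h)\le\frac1{\bar Z}\sum_{v\in H}\Pr\nolimits_{B'}(x\in v)\,L_{B'\cap v}(h_v)+\frac\varepsilon\ell\le\alpha_j .$$
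This proves the claim.

Suppose the top call does not succeed. Follow independent draws $v_1,\dots,v_\ell$ from $\bar w$ down the recursion tree. By the hypothesis and Proposition 4, with probability at least $1/2$ the path ends in a successful leaf. Such a path steps at some point from an unsuccessful call to a successful child. By the claim, the slice drawn at that step belongs to the set reported by the parent. Each draw is independent of the path before it, so a union bound gives $1/2\le\ell\max_H\bar w(H)$. ∎

### 4.3 Completion over the Gauge Ball

A set $H$ of slices partitions $B$ into *cells*, according to which members of $H$ contain $x$. Each cell is a box: in every mode, either one slice of $H$ is imposed or all slices of $H$ are excluded. Consequently no edge of a cell has an endpoint in $H$.

Call a cell *crowded* if it lies in more than $K'=(K+1)J/\varepsilon$ members of $H$. If $|H|_B\le K+1$, Markov's inequality shows that the crowded cells have total probability at most $\varepsilon/J$ in $B$.

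**Algorithm 2: Complete$(B,s)$.**

1. Take the outputs of Linearize on $B$ and of Probe$(B,\ell)$ as candidates.
2. If $s<J$, go through every set $H$ reported in step 1, and every set $H$ consisting of all slices of $B$ in one mode. For each, form a candidate that uses Complete$(B',s+1)$ on every uncrowded cell $B'$ and is $0$ on the crowded cells.
3. Estimate the loss of each candidate on $B$ within $\varepsilon/J$. Return the candidate with the smallest estimate.

**Theorem 1.** *Let $\psi\in\mathcal C_1$. Suppose the coordinates of $x$ are independent, with unknown distributions, and $|y-\psi_x|\le e$ almost surely. There is an algorithm that uses*
$$\exp\big((\varepsilon^{-1}\log\rho)^{O(1/\varepsilon)}\big)$$
*samples and time, and with probability at least $0.9$ returns a predictor with $L(h)\le\varepsilon$. The predictor can be evaluated within the same time bound.*

*Proof.* It suffices to obtain loss $36\varepsilon$ and then rescale $\varepsilon$. We assume until the last step that the distribution is known.

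Delete all slices of probability less than $\varepsilon/\rho$. The remaining box $B_0$ has probability at least $1-\varepsilon$. Use Complete$(B_0,0)$ on $B_0$ and predict $0$ elsewhere. We show that an accurate run has loss at most $31\varepsilon$ on $B_0$, and hence at most $35\varepsilon$ overall.

*Step 1: records.* Put $T=\Lambda/\eta$ and $d_j=\Lambda^{5j}$. For the analysis, we attach a *record* to certain boxes $B$ in the recursion. It has three parts.

- An integer $j\ge0$ and a model $M$. The model has mass at least $j\varepsilon/4$, dimension at most $d_j$, and error at most $12j\Lambda\eta$ on every edge of $B$. Let $R$ be the complement of its domain in $\mathcal S$.
- A list of $t\le T$ models, each with domain in $R$, mass at least $\varepsilon$ and dimension at most $\Lambda^2d_j$. Let $E(c)$ be the sum of their errors on the edge $c$.
- An integer $u\ge0$ such that
$$W:=\sum_{c\text{ an edge of }B}\exp(E(c))\le\rho^2\exp(2\eta t-\beta u).\tag{1}$$

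The box $B_0$ starts with the empty model and $j=t=u=0$. Every record has $j\le4/\varepsilon$. Hence $d_j\le D$, and $M$ has error at most $\Lambda^2\eta$. Also $W\le\exp(3\Lambda-\beta u)$, so $u\le3\Lambda/\beta$ whenever $B$ has an edge.

*Step 2: updating a record.* Suppose $B$ has an edge, and put $w(c)=\exp(E(c))/W$. Apply the following two updates for as long as either is possible, recomputing $w$ each time.

If $t<T$ and assumption 2 of Proposition 3 fails for $R$, $d_j$ and $w$, append an offending model to the list. Since $\exp(z)\le1+2z$ on $[0,1]$, this multiplies $W$ by at most $1+2\eta$. So (1) is preserved.

If $t=T$, then (1) gives $E(c)\le3\Lambda$, so the list has average error at most $3\eta$ on each edge. Proposition 2 provides a model with domain in $R$, mass at least $\varepsilon/4$, dimension at most $\Lambda^4d_j$ and error at most $12\Lambda\eta$. Merge it into $M$, increase $j$ by one, and reset $t=u=0$.

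Each update increases $(j,t)$ lexicographically, so the process stops. At that point assumption 2 of Proposition 3 holds.

*Step 3: a good candidate or a good split.* We claim that one of the following holds.

- (a) A candidate from step 1 of Algorithm 2 has loss at most $19\varepsilon$ on $B$.
- (b) For one of the sets $H$ listed in step 2 of Algorithm 2, the edges with an endpoint in $H$ have $w$-weight at least $\beta$.

If $B$ has no edge, it is a single point. Then $\psi$ is $(1,0)$-simple on it and (a) holds. If the edges of some mode have weight above $\beta$, that mode gives (b).

Otherwise Proposition 3 applies. Let $B'$ be a box satisfying its conclusion. Apply Proposition 1 to $M$ on $B'$ with $\gamma=\Lambda^2\eta$. It approximates $\psi-\psi^R$ within $\varepsilon$ by a function of $d_j$ sign tensors, with failure probability at most
$$2^{d_j+1}\exp(-\varepsilon^2\Lambda^2D/16)\le\tfrac12\exp(-\Lambda d_j).$$
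Thus $\psi$ is $(d_j,10\varepsilon)$-simple on $B'$. Now apply Proposition 5, with $\bar w$ the law of a random endpoint of an edge drawn from $w$. It gives either (a) or a reported set with $\bar w(H)\ge1/(2\ell)\ge\beta$. The latter implies (b).

*Step 4: the loss.* When (a) fails, split $B$ by the set in (b), and pass the record to every uncrowded cell with $u$ increased by one. No edge touching $H$ survives in a cell. So $W$ shrinks by a factor of at least $1-\beta\le\exp(-\beta)$, and (1) still holds.

Along any chain of such splits, $(j,u)$ increases lexicographically. By Step 1, a chain therefore contains at most $(4/\varepsilon+1)(3\Lambda/\beta+1)\le J$ splits. Hence each split we need occurs at a depth $s<J$, where the algorithm does try it.

At each depth, crowded cells add at most $4\varepsilon/J$ to the loss, and the choice among candidates adds at most $2\varepsilon/J$. By induction from the leaves, a box with a record at depth $s$ receives a predictor of loss at most $19\varepsilon+6\varepsilon(J-s+1)/J$. At $s=0$ this is at most $31\varepsilon$.

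*Step 5: the cost.* A call to Probe$(B,\ell)$ has at most $\rho^{\ell+1}$ subcalls. Each set $H$ has at most $(\rho+1)^{K'}$ uncrowded cells, and the recursion has depth $J$. The total number of calls and estimates is therefore $\exp(\Lambda^{O(1/\varepsilon)})$.

We must also bound the cost of rejection sampling. In any sub-box of $B_0$, each of its slices has conditional probability at least $\varepsilon/\rho$. Consider an uncrowded cell of a set $H$ with $|H|_B\le K+1$. It fixes at most $K'$ modes. In at most $2K+2$ modes do the slices of $H$ have total probability above $1/2$. Using $1-z\ge4^{-z}$ on $[0,1/2]$ for the other modes, we find that the cell has conditional probability at least
$$(\varepsilon/\rho)^{K'+2K+2}\,4^{-(K+1)}.$$
Probe loses a further factor of at most $(\rho/\varepsilon)^\ell$. Thus every box visited has probability at least $\exp(-\Lambda^{O(1/\varepsilon)})$. By Proposition 4, Hoeffding's inequality and a union bound, $n=\exp(\Lambda^{O(1/\varepsilon)})$ samples and time make the run accurate with probability at least $0.95$.

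*Step 6: unknown marginals.* Use $\mathrm{poly}(n)$ further samples to form the product of the empirical marginals. With probability at least $0.99$, it is within total variation distance $\varepsilon/(100n)$ of the true distribution. Run the algorithm as if this product were the truth, with the same conditional law of $y$ given $x$. The law of the $n$ samples changes by at most $0.01$ in total variation, and every loss changes by less than $\varepsilon$. ∎

**Corollary 1.** *At the same cost one can achieve $\mathbb E(y-h(x))^2\le e^2+\varepsilon$. If there is no noise, or if the noise is uniform on $[-e,e]$ and independent of $x$, one can achieve $\mathbb E(\psi_x-h(x))^2\le\varepsilon$.*

*Proof.* For $0\le z\le4$ we have $z^2\le e^2+5(z-e)_+$. Hence $\mathbb E(y-h(x))^2\le e^2+5L(h)$.

For the second claim, let $z=|\psi_x-h(x)|\le3$. The conditional loss at $x$ equals $z^2/(4e)$ if $z<2e$, and $z-e$ otherwise. Both are at least $z^2/6$, so $\mathbb E(\psi_x-h(x))^2\le6L(h)$. Now rescale $\varepsilon$. ∎

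*Remark 1.* When all $r_i=2$, the sign tensors are the characters of the Boolean cube and their negatives. So real functions with bounded Fourier $\ell_1$ norm can be learned to any fixed accuracy from random examples, in quasi-polynomial time, under every product distribution.

### 4.4 Arbitrary Sampling at Bounded Rank

We now remove the assumption on the sampling distribution. Under Assumption 1 of [7], a rank-$k$ tensor with entries bounded by $\mu$ satisfies the hypothesis below after division by $k\mu$.

**Theorem 2.** *Let $\psi$ be a sum of $k$ real rank-1 tensors whose maximum absolute entries sum to at most $1$. Let $x$ have any distribution, and suppose $|y-\psi_x|\le e$ almost surely. There is an algorithm that uses*
$$\exp\big(O(k^3\varepsilon^{-4}\log^3(\rho/\varepsilon))\big)$$
*samples and time, and with probability at least $0.9$ returns a predictor with $L(h)\le\varepsilon$. The conclusions of Corollary 1 follow as well.*

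*Proof.* Put
$$\Gamma=\ln(\rho/\varepsilon),\quad s=2\Lambda k/\varepsilon,\quad G=\lceil k\Gamma/\varepsilon\rceil,\quad\omega=ksG,\quad\zeta=\tfrac12(\varepsilon/\rho)^\omega .$$
A *cylinder* is an intersection of at most $\omega$ slices. We first show that every distribution $P$ on $\mathcal R$ has a cylinder of probability at least $\zeta$ on which $\psi$ is $(k,3\varepsilon)$-simple.

Write $\psi_x=\sum_jc_j\sigma^j_x\prod_ia_{ji}(x_i)$, where $\sigma^j\in\mathcal S$, $0\le a_{ji}\le1$ and $\sum_j|c_j|\le1$. Define
$$t_j(x)=1+\sum_i\min\{\ln(1/\varepsilon),\,-\ln a_{ji}(x_i)\}.$$
Then $0\le\ln t_j\le\Gamma$. The numbers $\prod_ia_{ji}(x_i)$ and $\exp(1-t_j(x))$ are either equal or both in $[0,\varepsilon]$.

For $M\in\{0,\dots,G+1\}^k$, let $\Phi(M)=\ln\mathbb E_P\prod_jt_j^{sM_j}$. In each coordinate, its first differences lie in $[0,s\Gamma]$, and its second differences are nonnegative by Cauchy–Schwarz. Along any coordinate line, the second differences telescope to at most $s\Gamma$. Averaging gives a point $M\in[G]^k$ at which the $k$ second differences sum to at most $ks\Gamma/G\le s\varepsilon$.

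Let $Q$ be $P$ reweighted in proportion to $\prod_jt_j^{sM_j}$. The bound on second differences says that
$$\mathbb E_Qt_j^s\cdot\mathbb E_Qt_j^{-s}\le\exp(s\varepsilon)\qquad\text{for all }j.$$
Put $u_j=s^{-1}\ln\mathbb E_Qt_j^s\ge0$. Markov's inequality, applied to $t_j^s$ and $t_j^{-s}$, gives $|\ln t_j-u_j|\le2\varepsilon$ for all $j$, except with $Q$-probability $2k\exp(-s\varepsilon)$. The map $u\mapsto\exp(1-\exp u)$ is $1$-Lipschitz. So, outside this exceptional event, $\psi_x$ is within $3\varepsilon$ of
$$\sum_jc_j\exp(1-\exp u_j)\,\sigma^j_x ,$$
which is a function of $k$ sign tensors.

Each $t_j$ is a nonnegative combination of $1$ and the slice indicators, with coefficients summing to at most $\rho/\varepsilon$. Hence $\prod_jt_j^{sM_j}=\sum_Cb_C\mathbf 1_C$, where $C$ runs over cylinders, $b_C\ge0$ and $\sum_Cb_C\le(\rho/\varepsilon)^\omega$. Thus $Q$ is a mixture of the conditional laws $P(\cdot\mid C)$. Its weights are at most $b_CP(C)$, because all $t_j\ge1$. The cylinders with $P(C)<\zeta$ carry total weight at most $1/2$. On one of the other cylinders, the exceptional event has conditional probability at most $4k\exp(-s\varepsilon)\le\exp(-\Lambda k)$. This is the required cylinder.

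The algorithm now builds a decision list greedily, as in [19]. It keeps a set $X$ of unassigned points, initially $\mathcal R$, and repeats the following round.

1. Estimate $\Pr(X)$ within $\varepsilon$. If the estimate is at most $2\varepsilon$, predict $0$ on $X$ and stop.
2. Estimate $\Pr(C\mid X)$ within $\zeta/4$ for every cylinder $C$. For each estimate of at least $3\zeta/4$, run Linearize on $X\cap C$ with $d_{\max}=k$, and estimate the resulting loss within $\varepsilon$.
3. Choose the cylinder with the smallest estimated loss. Use its predictor on $X\cap C$, and remove $C$ from $X$.

Apply the first part of the proof to the law of $x$ given $X$. Together with Proposition 4, it shows that the predictor chosen in each round has conditional loss at most $11\varepsilon$. The final set $X$ has probability at most $3\varepsilon$, so the total loss is at most $23\varepsilon$.

Each round removes at least a $\zeta/2$ fraction of $X$, so there are $O(\zeta^{-1}\log(1/\varepsilon))$ rounds. There are at most $(\rho+1)^\omega$ cylinders, and we condition only on events of probability at least $\varepsilon\zeta/2$. The cost, including the amplification needed for a union bound, is $\exp(O(\omega\Gamma))$. Rescaling $\varepsilon$ finishes the proof. ∎

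## 5 Complexity Analysis of Tensor Completion

In *learning parity with noise* (LPN), one must distinguish uniformly random pairs from pairs $(a,\langle a,s\rangle+\xi)$. Here $a$ is uniform in $\mathbb F_2^N$, $s$ is a fixed uniformly random secret, and $\xi=1$ with probability $1/4$. The problem is widely conjectured to have no quasi-polynomial algorithm. The next proposition explains the form of our results. Its first part is a standard observation, and its second follows the usual passage from encryption to hardness of learning [14].

**Proposition 6.** *A quasi-polynomial algorithm for either task below, even with all $r_i=2$, gives a quasi-polynomial LPN distinguisher with advantage $\Omega(1/N)$.*

1. *Achieve $\mathbb E(\psi_x-h(x))^2\le1/16$ for rank-1 tensors in $\mathcal C_1$, under uniform sampling and arbitrary mean-zero noise bounded by $3/2$.*
2. *Achieve $L(h)\le1/8$ for all tensors in $\mathcal C_1$, under arbitrary sampling and with noise bound $e=(p/2)^{-1/4}$.*

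*Proof.* For the first task, turn a pair $(a,b)$ into $x=a$ and $y=(-1)^b$. In the LPN case this is an observation of $\psi_x=\frac12(-1)^{\langle x,s\rangle}$ with mean-zero noise. The algorithm then achieves $\mathbb E(y-h(x))^2\le13/16$. In the uniform case every predictor has $\mathbb E(y-h(x))^2\ge1$. Fresh samples tell the two cases apart.

For the second task, let $p=2N$, and let $S\in\mathbb F_2^{N\times N}$ be a uniformly random matrix. Generate $x=(a,b)$ with $a$ uniform, as follows. With probability $1/2$, take $b=Sa+\xi$ with independent noise of rate $1/4$ in each coordinate, and put $y=1/2$. Otherwise take $b$ uniform and put $y=0$. The tensor
$$\psi_x=\frac1N\sum_{j=1}^N(-1)^{b_j+(Sa)_j}$$
lies in $\mathcal C_1$. By Hoeffding's inequality, $|y-\psi_x|>N^{-1/4}$ has probability at most $2\exp(-\sqrt N/2)$. So quasi-polynomially many samples are within $o(1)$ in total variation of a valid instance, and the algorithm achieves loss at most $1/8+o(1)$.

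If the pairs $(a,Sa+\xi)$ are replaced by uniform pairs, then $y$ is independent of $x$ and every predictor has loss at least $1/4-o(1)$. This distinguishes the two sources with constant advantage. A hybrid argument over the $N$ rows of $S$ gives the stated LPN distinguisher. ∎

*Remark 2.* The estimator of [7] also satisfies an excess-risk bound, which is strong enough to solve the first task. That stronger guarantee is therefore out of reach in quasi-polynomial time if LPN is hard. The guarantee relative to the noise bound $e$ is the one that admits a fast algorithm.

*Remark 3.* A $\pm1$-valued function of $j$ binary coordinates lies in $2^{j/2}\mathcal C_1$. A version of Theorem 1 with cost polynomial in $\rho$ and $1/\varepsilon$ would thus learn $O(\log p)$-juntas in polynomial time, which is the problem posed in [18].

## 6 Conclusion

Under product sampling, every tensor in the gauge ball can be completed down to the noise bound in quasi-polynomial time, whatever its order and rank. For sums of a fixed number of bounded rank-1 terms, the same holds under any sampling distribution. Two questions remain. The first is whether the power of $\log\rho$ in Theorem 1 must grow with $1/\varepsilon$. The second is whether elimination over $\mathbb F_2$ can speed up the integer programs used in practice.
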